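# Reflection homotopies for Douglas–Rachford: sharp thresholds for monotone and convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopically stabilised Douglas–Rachford method (HOST) replaces reflections by over-relaxed resolvents whose parameters $(\varphi_k,\theta_k)\in[0,1]^2$ tend to $(1,1)$. We determine how slowly they may do so if the iteration is to converge without a safeguard. It converges weakly for all solvable maximal monotone inclusions if and only if $\sum_k(2-\varphi_k-\theta_k)<\infty$. For subdifferentials of convex functions in finite dimension the threshold is different. When $\theta_k$ is nondecreasing and $\varphi_k-\theta_k$ does not change sign, the iteration converges for all solvable inclusions of this kind if and only if $\sum_k|\varphi_k-\theta_k|<\infty$ and $1-\theta_k=O(1/k)$. Necessity is shown by examples in dimension at most two that diverge from every starting point. Sufficiency in the convex case rests on a selection lemma for nested convex sets.

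**Keywords** Douglas–Rachford, Homotopy, Monotone operators, Moreau smoothing, Counterexamples.

## 1 Introduction

Let $\mathbb A,\mathbb B$ be set-valued operators on a real Hilbert space $\mathcal H$, and consider the problem
$$\text{find } z\in\operatorname{zer}(\mathbb A+\mathbb B).\tag{1}$$
The Douglas–Rachford method (DR) converges weakly when both operators are maximal monotone and (1) is solvable [14], but it can cycle on nonconvex problems. To stabilise it, Calcan, Collard, De Marchi and Lindstrom [9] introduced the iteration
$$y^{k+1}=T^{\varphi_k,\theta_k}y^k,\qquad T^{\varphi,\theta}:=\tfrac12\big(I+R^{\varphi}_{\gamma\mathbb A}R^{\theta}_{\gamma\mathbb B}\big),\qquad R^{\theta}_{\gamma\mathbb B}:=(1+\theta)J_{\gamma\mathbb B}-\theta I,\tag{2}$$
where $J_{\gamma\mathbb B}=(I+\gamma\mathbb B)^{-1}$. The parameters increase towards $(1,1)$, at which (2) becomes DR. Their algorithm HOST adds a safeguard, which abandons the homotopy once a step exceeds a prescribed summable tolerance.

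Ideally the safeguard would be unnecessary, at least on problems that DR solves. It is stated in [9, Section 5.1] that, for solvable maximal monotone problems, (2) converges whenever $(\varphi_k,\theta_k)\to(1,1)$. We show that this requires a rate, and we find the rate.

Over-relaxed resolvents with constant parameters are studied in [7, 11], where unequal step sizes keep the fixed points tied to (1). Variable step sizes are treated in [1, 15]. In (2), by contrast, the fixed points of $T^{\varphi,\theta}$ solve a perturbed problem. Summable perturbations are covered by the classical results on inexact iterations [13, 17].

For $\varphi=\theta$ and convex data, the perturbation is Moreau smoothing, or equivalently Tikhonov regularization of the multiplier alone. Tikhonov regularization of the whole state forces convergence of monotone flows [10], but here nothing singles out a solution of (1). Results for slowly vanishing terms, such as [2, 8], handle nonunique limits through conditions that couple the parameters to the problem. Smoothing parameters of order $1/k$ are familiar from objective value estimates [6]. Regularization paths can have infinite length or fail to converge [5], and Tao [18] gives nonconvergent examples for a different family of variable smoothing methods. We know of no earlier necessary and sufficient condition for the convergence of (2).

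**Contributions** Theorem 2 shows that summability of $2-\varphi_k-\theta_k$ is the exact condition for maximal monotone operators. Our main result, Theorem 8, shows that finite-dimensional convex problems allow slower homotopies, with threshold $O(1/k)$. It assumes that $\theta_k$ is nondecreasing and that $\varphi_k-\theta_k$ has one sign. Its negative half (Theorem 3) is a planar problem with a compact solution set on which the iterates oscillate forever. Its positive half (Theorem 7) needs no uniqueness, coercivity or error bound. Table 1 summarises the case of equal parameters.

| Class of solvable problems (1) | (2) converges on the whole class if and only if |
|---|---|
| operators with nonexpansive resolvents | never (Remark 1) |
| maximal monotone operators (weak convergence) | $\sum_k\varepsilon_k<\infty$ |
| convex subdifferentials, finite dimension | $\sup_k k\varepsilon_k<\infty$ |

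*Table 1. Thresholds for $\varphi_k=\theta_k=1-\varepsilon_k$ with $\varepsilon_k\downarrow0$.*

**Outline** Section 2 fixes notation. Section 3 treats monotone operators. Sections 4 and 5 prove the negative and positive results for convex problems, and Section 6 combines them and applies them to HOST.

## 2 Background

We write $\Gamma(\mathbb R^n)$ for the proper lower semicontinuous convex functions on $\mathbb R^n$. The indicator and normal cone of a set $C$ are $\iota_C$ and $N_C$, and $t_+=\max\{t,0\}$. Positive multiples of maximal monotone operators and of subdifferentials stay in the same class, so we take $\gamma=1$.

**Definition 1 (Schedules and orbits).** A *schedule* is a sequence $(\varphi_k,\theta_k)_{k\ge0}$ in $[0,1]^2$ converging to $(1,1)$. An *orbit* is a sequence satisfying (2). Its *shadow* is $(J_{\mathbb B}y^k)$.

Let $\mathbb A,\mathbb B$ be maximal monotone. Each over-relaxed resolvent is a convex combination of the identity and a reflection, so $T^{\varphi,\theta}$ is nonexpansive. The DR operator $T:=T^{1,1}$ is firmly nonexpansive, and
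$$\operatorname{Fix}T=\{z+u: u\in\mathbb Bz,\ -u\in\mathbb Az\};$$
see [4]. Given $y$, put
$$b=J_{\mathbb B}y,\qquad q=y-b\in\mathbb Bb,\qquad a=J_{\mathbb A}(b-\theta q),\qquad p=b-\theta q-a\in\mathbb Aa.$$
Then
$$T^{\varphi,\theta}y=y-\tfrac{1+\varphi}{2}\,p-\tfrac{1+\theta}{2}\,q.\tag{3}$$
Along an orbit these vectors carry the superscript $k$.

We use two results of Rockafellar.

- **(R1)** If $F$ is continuous and monotone on a nonempty closed convex set $C\subseteq\mathbb R^n$, then $F+N_C$ is maximal monotone [16, Theorem 3].
- **(R2)** If $T:\mathcal H\to\mathcal H$ is firmly nonexpansive, $\operatorname{Fix}T\ne\emptyset$ and $\sum_k\|y^{k+1}-Ty^k\|<\infty$, then $(y^k)$ converges weakly to a fixed point [17, Theorem 1].

**Lemma 1.** *For maximal monotone $\mathbb A,\mathbb B$ there is a constant $C$ such that*
$$\|T^{\varphi,\theta}y-T^{\hat\varphi,\hat\theta}y\|\le C(1+\|y\|)\big(|\varphi-\hat\varphi|+|\theta-\hat\theta|\big)$$
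*for all $y$ and all parameters in $[0,1]$. Consequently, orbits of two schedules satisfy, for $k\ge l$,*
$$\|y^k-\hat y^k\|\le\|y^l-\hat y^l\|+C\sum_{i=l}^{k-1}(1+\|y^i\|)\big(|\varphi_i-\hat\varphi_i|+|\theta_i-\hat\theta_i|\big).$$

*Proof.* Changing first $\varphi$ and then $\theta$ bounds the difference by $\frac12(|\varphi-\hat\varphi|\|p\|+|\theta-\hat\theta|\|q\|)$. Since $I-J_{\mathbb A}$ and $I-J_{\mathbb B}$ are nonexpansive, $\|p\|$ and $\|q\|$ are $O(1+\|y\|)$, uniformly in $\theta$. The second estimate follows by induction from the nonexpansiveness of $T^{\hat\varphi,\hat\theta}$. ∎

Suppose two schedules have summable difference and one of them has a bounded orbit. By Lemma 1, all orbits of both are bounded. Moreover, if $(\hat y^{k,l})_{k\ge l}$ starts from $y^l$ at time $l$ and follows the other schedule, then
$$\lim_{l\to\infty}\ \sup_{k\ge l}\|y^k-\hat y^{k,l}\|=0.\tag{4}$$

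Both of our planar examples use $\mathbb A=N_L=\partial\iota_L$, where $L=\{0\}\times\mathbb R$. In that case $p=(b_1-\theta q_1,0)$, and (3) becomes
$$y_1^+=y_1-\tfrac{1+\varphi}2\,b_1-\tfrac{1-\varphi\theta}2\,q_1,\qquad y_2^+=y_2-\tfrac{1+\theta}2\,q_2.\tag{5}$$

## 3 A summability threshold for monotone operators

**Theorem 2.** *Fix a schedule.*

1. *If $\sum_k(2-\varphi_k-\theta_k)<\infty$, then for all maximal monotone $\mathbb A,\mathbb B$ on $\mathcal H$ with $\operatorname{zer}(\mathbb A+\mathbb B)\neq\emptyset$, every orbit converges weakly to a point of $\operatorname{Fix}T$.*
2. *Otherwise, there are maximal monotone $\mathbb A,\mathbb B$ on $\mathbb R^2$ with $\operatorname{zer}(\mathbb A+\mathbb B)\ne\emptyset$ such that every orbit and every shadow tends to infinity in norm.*

*Proof.* (1) Apply Lemma 1 to the given orbit and a constant DR orbit. This shows that the given orbit is bounded. The first estimate of the lemma then gives $\sum_k\|y^{k+1}-Ty^k\|<\infty$, and (R2) applies.

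(2) Put $\sigma_k=(1-\varphi_k\theta_k)/2\ge(2-\varphi_k-\theta_k)/4$. Choose successive finite intervals of integers $I_1,I_2,\dots$ with
$$M_j:=\sum_{k\in I_j}\sigma_k\ge2^j.$$
Set $c_j=M_j/(4|I_j|)$ and
$$Q(t)=\sum_{j\ge1}2^{-j}\int_0^{t_+}\min\{1,s/c_j\}\,ds.$$
The function $Q$ is convex, nondecreasing and continuously differentiable. It vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies
$$t_+\le c_j+2^jQ(t)\qquad\text{for all }t\text{ and }j.\tag{6}$$

On $C=\mathbb R\times[0,\infty)$ define $F(x)=(x_2Q'(x_1)-1,\,-Q(x_1))$. For $x,x'\in C$,
$$\begin{aligned}\langle F(x)-F(x'),x-x'\rangle={}&x_2\big[Q(x_1')-Q(x_1)-Q'(x_1)(x_1'-x_1)\big]\\&+x_2'\big[Q(x_1)-Q(x_1')-Q'(x_1')(x_1-x_1')\big]\ge0.\end{aligned}$$
By (R1), $\mathbb B=F+N_C$ is maximal monotone. With $\mathbb A=N_L$ we have $\operatorname{zer}(\mathbb A+\mathbb B)=\{0\}\times[0,\infty)$.

The relation $y-b\in\mathbb Bb$ gives
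$$q_1=b_2Q'(b_1)-1\ge-1,\qquad q_2\le-Q(b_1),\qquad b_2=(y_2+Q(b_1))_+.$$
Thus $y_2^{k+1}\ge y_2^k+\frac12Q(b_1^k)$ by (5), and $b_2^k\ge y_2^k$. It suffices to show that the nondecreasing sequence $(y_2^k)$ is unbounded.

Suppose it is bounded. Then $\sum_kQ(b_1^k)<\infty$, so $(b_1^k)_+\to0$ and $(b_2^k)$ is bounded. Hence $q_1^k\to-1$, and for large $k$ equation (5) gives
$$y_1^{k+1}\ge y_1^k-(b_1^k)_++\sigma_k/2.\tag{7}$$
The sequence $y_1^k=b_1^k+q_1^k$ is bounded above. It is also bounded below, because (7) implies $y_1^{k+1}\ge\min\{y_1^k,q_1^k\}\ge\min\{y_1^k,-1\}$.

However, by (6) and (7), its increase over $I_j$ is, for large $j$, at least
$$\frac{M_j}{2}-\frac{M_j}{4}-2^j\sum_{k\in I_j}Q(b_1^k)\ \ge\ 2^j\big(\tfrac14-o(1)\big).$$
This tends to infinity, a contradiction. ∎

**Remark 1.** No schedule works on the larger class of operators with nonexpansive resolvents considered in [9]. For $\mathbb A=\mathbb B=-2I$ both resolvents equal $-I$, and $T^{\varphi,\theta}=\frac12\big(1+(1+2\varphi)(1+2\theta)\big)I$. Every orbit with $y^0\ne0$ diverges.

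## 4 A convex counterexample for slow schedules

The operator $\mathbb B$ in the proof of Theorem 2 is not a subdifferential. For slower schedules a convex function suffices. The homotopy holds the shadow at a distance of order $1-\theta_k$ from the solution set, and we place a small sideways slope at that distance.

**Theorem 3.** *Consider a schedule with $\theta_k$ nondecreasing, $\sum_k|\varphi_k-\theta_k|<\infty$ and $\sup_kk(1-\theta_k)=\infty$. There is $g\in\Gamma(\mathbb R^2)$ such that, for $\mathbb A=\partial\iota_L$ and $\mathbb B=\partial g$:*

1. *$\operatorname{zer}(\mathbb A+\mathbb B)=\{0\}\times[-1,1]$;*
2. *every orbit is bounded and has both $(-1,1)$ and $(-1,-1)$ as cluster points;*
3. *every shadow has both $(0,1)$ and $(0,-1)$ as cluster points.*

*Proof.* **Construction.** Put $\varepsilon_k=1-\theta_k>0$. For $t\in\{1,\frac12,\frac14,\dots\}$ let $I(t)=\{k:t/2<\varepsilon_k\le t\}$, a finite interval of integers. The numbers $t|I(t)|$ are unbounded. Indeed, if they were at most $C$, then each $k\in I(t)$ would satisfy
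$$k+1\le\sum_{t'\ge t}|I(t')|\le 2C/t\le2C/\varepsilon_k,$$
contrary to hypothesis. We may therefore choose $t_1,t_2,\dots$ with
$$t_{j+1}\le t_j/96,\qquad t_j|I(t_j)|\ge4^j.$$
Define
$$\ell_j(x)=2^{-j}\Big(x_1-\frac{t_j}{48}\big(2+(-1)^jx_2\big)\Big),\qquad \chi=\max\Big\{0,\sup_{j\ge1}\ell_j\Big\},$$
$$g(x)=-x_1+\chi(x)+\iota_{[-1,1]}(x_2).$$
The function $\chi$ is convex and Lipschitz. For $|x_2|\le1$,
$$2^{-j}(x_1-t_j/16)\le\ell_j(x)\le2^{-j}(x_1-t_j/48).$$
In particular $\chi(0,x_2)=0=\min\chi$, so $(-1,0)\in\partial g(0,x_2)$. This proves (1). It also gives $J_{\mathbb B}(-1,\pm1)=(0,\pm1)$, so (3) will follow from (2).

We also have
$$\chi=\ell_j\quad\text{on }(t_j/8,\,2t_j)\times[-1,1].\tag{8}$$
Indeed, on this set $\ell_j\ge2^{-j-1}x_1>0$, whereas $\ell_i\le2^{-j-1}x_1$ for $i>j$ and $\ell_i\le0$ for $i<j$.

By (4), it is enough to prove (2) when $\varphi_k=\theta_k$, for orbits started at an arbitrary time.

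**Boundedness.** Put $\alpha=1-\varepsilon/2\in[\frac12,1]$ and $h=q_1+1$. Then $h$ is a subgradient of $\chi(\cdot,b_2)$ at $b_1$, so $h\in[0,\frac12]$. Equation (5) reads
$$y_1^+=y_1-\alpha\big(b_1-\varepsilon(1-h)\big)=(1-\alpha)y_1+\alpha\theta q_1,\qquad y_2^+=(1-\alpha)y_2+\alpha b_2.\tag{9}$$
Since $|q_1|,|b_2|\le1$, the orbit is bounded. Constants in $O(\cdot)$ below depend only on this bound.

**The first coordinate.** Fix a large $j$, write $t=t_j$, and consider the steps $k\in I(t)$. Put
$$\zeta=y_1+1-2^{-j}=b_1+(h-2^{-j}),\qquad m=\varepsilon(1-h)\in(t/4,t].$$
Then $\zeta^+=\zeta-\alpha(b_1-m)$. By (8) and the monotonicity of subgradients, there are three cases.

- If $b_1\ge2t$, then $\zeta\ge b_1$, and $t/8<(1-\alpha)\zeta+\alpha m\le\zeta^+\le\zeta-t/2$.
- If $b_1\le t/8$, then $\zeta\le b_1$, and $\zeta+t/16\le\zeta^+\le(1-\alpha)\zeta+\alpha m<2t$.
- If $t/8<b_1<2t$, then $\zeta=b_1$, and $\zeta^+=(1-\alpha)\zeta+\alpha m\in(t/8,2t)$.

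So $\zeta$ enters $(t/8,2t)$ within $O(1/t)$ steps. It stays there, with $b_1=\zeta$, for the rest of $I(t)$.

**The second coordinate.** Suppose $j$ is even, and put $\beta=2^{-j}t/48$. During the remaining steps, (8) shows that $b_2$ is the projection of $y_2+\beta$ onto $[-1,1]$. If $y_2\le1-\beta$, then (9) gives $y_2^+\ge y_2+\beta/2$. If $y_2>1-\beta$, then $b_2=1$ and $y_2^+>1-\beta$. Hence, after a further $O(2^j/t)$ steps, $b_2=1$ until the end of $I(t)$. For odd $j$ the symmetric argument gives $b_2=-1$.

Since $|I(t_j)|\ge4^j/t_j$, both stages finish within $I(t_j)$ for large $j$. Let $k_j$ be its last index. Then
$$y_1^{k_j+1}=-1+2^{-j}+O(t_j),\qquad y_2^{k_j+1}=(-1)^j+O(t_j),$$
which proves (2). ∎

## 5 A convergence theorem for $O(1/k)$ schedules

Throughout this section we make the following assumption.

**Assumption 1.** $\mathbb A=\partial f$ and $\mathbb B=\partial g$ with $f,g\in\Gamma(\mathbb R^n)$, and $S:=\operatorname{zer}(\partial f+\partial g)\ne\emptyset$.

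Let $\psi(v)=f^*(-v)+g^*(v)$. For $z\in S$, the Fenchel–Young inequality gives $\psi(v)\ge-f(z)-g(z)$, with equality exactly when $v\in\partial g(z)\cap(-\partial f(z))$. This set of multipliers therefore equals $\arg\min\psi$ for every $z\in S$. We denote its element of least norm by $u^*$. The set $S+u^*$ is closed and contained in $\operatorname{Fix}T$. After adding a constant to $f$, we may assume that $f+g=0$ on $S$ and $\min\psi=0$.

For $t>0$ define the regularized primal and dual objectives
$$P_t(a,b)=f(a)+g(b)+\frac{\|a-b\|^2}{2t},\qquad D_t(v)=\psi(v)+\frac t2\|v\|^2.$$
Let $u(t)$ be the minimizer of $D_t$, and put
$$W(t)=\frac{D_t(u(t))}{t}=\min_v\Big\{\frac{\psi(v)}t+\frac{\|v\|^2}2\Big\}.$$
The function $W$ is nonincreasing, with values in $[0,\frac12\|u^*\|^2]$. It follows that $\|u(t)\|\le\|u^*\|$, and that $\psi(u(t))\to0$ as $t\downarrow0$. Hence $u(t)\to u^*$. Fenchel duality [4, Chapter 15], applied to $g$ and the continuous Moreau envelope of $f$, gives $\inf P_t=-tW(t)$.

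The minimizers of $P_t$ need not converge as $t\downarrow0$. We will instead compare the orbit with approximate minimizers that travel a finite distance.

### 5.1 A one-step inequality

The first half of the next proof is a regularized version of the usual objective inequalities for DR; compare [12].

**Lemma 4.** *Let $\varepsilon\in(0,1]$ and $y^+=T^{1-\varepsilon,1-\varepsilon}y$. Let $\tilde a,\tilde b,v$ satisfy $\Delta:=P_\varepsilon(\tilde a,\tilde b)+D_\varepsilon(v)<\infty$, and put $v^-=(1-\frac\varepsilon4)v+\frac\varepsilon4u(\varepsilon)$. Then*
$$\|y^+-\tilde b-v\|^2\le\|y-\tilde b-v^-\|^2-\tfrac14\|p+q\|^2-\tfrac\varepsilon4\|q-v\|^2+3\Delta.$$

*Proof.* Define
$$G(a,b;v)=f(a)+g(b)+\psi(v)+\langle v,a-b\rangle.$$
This is the sum of two nonnegative Fenchel–Young gaps, one of which is $G_g(b;v)=g(b)+g^*(v)-\langle b,v\rangle$. Write $G=G(a,b;v)$ for its value at the current iterate, and set
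$$\alpha=1-\tfrac\varepsilon2,\qquad s=p+q,\qquad e=q-v,\qquad r=\varepsilon v-(\tilde a-\tilde b),\qquad w=\tilde b+v.$$
Then $y^+=y-\alpha s$, $a-b=\varepsilon q-s$, and
$$\Delta=G(\tilde a,\tilde b;v)+\frac{\|r\|^2}{2\varepsilon}\ge0.\tag{10}$$

The subgradient inequalities at $a$ and $b$ give
$$G-G(\tilde a,\tilde b;v)\le\langle s,b-\tilde b\rangle+\langle s-e,\ \varepsilon e-s+r\rangle.$$
Use $\langle s-e,r\rangle\le\frac\varepsilon2\|s-e\|^2+\frac1{2\varepsilon}\|r\|^2$ and $y-w=b-\tilde b+e$ to obtain
$$\langle s,y-w\rangle\ge G-\Delta+\alpha\|s\|^2+\tfrac\varepsilon2\|e\|^2.$$
Expanding $\|y-w-\alpha s\|^2$ and using $\frac12\le\alpha\le1$ now yields
$$\|y^+-w\|^2\le\|y-w\|^2-\tfrac14\|s\|^2-\tfrac\varepsilon2\|e\|^2-G+2\Delta.\tag{11}$$

It remains to replace $v$ by $v^-$ on the right. Write $u=u(\varepsilon)$. By (10) with $u$ in place of $v$,
$$0\le G(\tilde a,\tilde b;u)\le P_\varepsilon(\tilde a,\tilde b)+D_\varepsilon(u)\le\Delta.$$
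Therefore
$$\langle b-\tilde b,u-v\rangle=G_g(b;v)+G_g(\tilde b;u)-G_g(b;u)-G_g(\tilde b;v)\le G+\Delta.$$
Strong convexity gives $\frac\varepsilon2\|u-v\|^2\le D_\varepsilon(v)-D_\varepsilon(u)\le\Delta$. Consequently,
$$\begin{aligned}\|y-w\|^2-\|y-\tilde b-v^-\|^2&\le\tfrac\varepsilon2\langle b-\tilde b+e,\,u-v\rangle\\&\le\tfrac\varepsilon2(G+\Delta)+\tfrac\varepsilon4\|e\|^2+\tfrac\varepsilon4\|u-v\|^2\\&\le\tfrac12G+\tfrac\varepsilon4\|e\|^2+\Delta.\end{aligned}$$
Adding this to (11) proves the lemma. ∎

### 5.2 A selection lemma for nested convex sets

The next lemma is in the spirit of nested convex body chasing, where induction on dimension is also used [3]. The additional requirement here is that each selected point give a fixed weight to an arbitrarily prescribed point.

**Lemma 5.** *Let $Z_0\supseteq Z_1\supseteq\cdots$ be a finite or infinite sequence of compact convex subsets of $\mathbb R^n$ with $\operatorname{diam}Z_0\le\varrho$, and let $c_j\in Z_j$. There are points*
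$$x_j\in5^{-n}c_j+(1-5^{-n})Z_j\qquad\text{with}\qquad\sum_j\|x_{j+1}-x_j\|\le4\varrho.$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Whenever $Z_j$ is a singleton, take $x_j=c_j$. Divide the other indices into the intervals
$$E_m=\{j:\varrho_m/2<\operatorname{diam}Z_j\le\varrho_m\},\qquad\varrho_m=2^{-m}\varrho,\quad m\ge0.$$

Fix a nonempty $E_m$. By compactness, $\bigcap_{j\in E_m}Z_j$ has diameter at least $\varrho_m/2$. After a translation, it contains the segment $\{\xi e:|\xi|\le\varrho_m/4\}$ for some unit vector $e$.

Project the sets $Z_j$ and points $c_j$, $j\in E_m$, onto $e^\perp$, and apply the induction hypothesis there. This gives points $h_j\in e^\perp$ of total variation at most $4\varrho_m$, and scalars $\xi_j$, such that
$$h_j+\xi_je\in5^{1-n}c_j+(1-5^{1-n})Z_j\subseteq Z_j.$$
Since $0\in Z_j$, we have $|\xi_j|\le\varrho_m$, and so $-\xi_je/4\in Z_j$. By convexity,
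$$x_j:=\tfrac15h_j=\tfrac15(h_j+\xi_je)+\tfrac45(-\xi_je/4)\in5^{-n}c_j+(1-5^{-n})Z_j.$$

Undo the translation. The variation of $(x_j)$ within $E_m$ is at most $\frac45\varrho_m$. The step leaving $E_m$, if there is one, has length at most $\varrho_m$ because the sets are nested. The total is at most $\frac95\sum_m\varrho_m\le4\varrho$. ∎

### 5.3 Convergence analysis

**Lemma 6 (Comparison sequences).** *Let $(\varepsilon_k)\subset(0,1]$ be nonincreasing, with $\sum_k\varepsilon_k=\infty$ and $E:=\sup_k(k+1)\varepsilon_k<\infty$. Suppose $\operatorname{diam}\operatorname{dom}g\le\varrho<\infty$. Fix $z\in S$ and $\delta\in(0,1]$, and put $K=2\cdot5^n/\delta$. There are sequences $(v^k)_{k\ge-1}$ and $(\tilde a^k,\tilde b^k)_{k\ge0}$ such that:*

1. *$v^{k-1}=(1-\frac{\varepsilon_k}4)v^k+\frac{\varepsilon_k}4u(\varepsilon_k)$, $\ \|v^k\|\le\|u^*\|$ and $v^k\to u^*$;*
2. *$\|\tilde b^k-z\|\le\delta\varrho$ and $\sum_k\|\tilde b^{k+1}-\tilde b^k\|\le4\delta\varrho$;*
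3. *the gaps $\Delta_k=P_{\varepsilon_k}(\tilde a^k,\tilde b^k)+D_{\varepsilon_k}(v^k)$ satisfy $\sum_k\Delta_k\le(EK^2+2)\|u^*\|^2$.*

*Proof.* **The dual sequence.** For $l>k\ge-1$ let
$$\pi_{kl}=\frac{\varepsilon_l}4\prod_{k<i<l}\Big(1-\frac{\varepsilon_i}4\Big).$$
Since $\sum_i\varepsilon_i=\infty$, we have $\sum_{l>k}\pi_{kl}=1$. Put
$$v^k=\sum_{l>k}\pi_{kl}\,u(\varepsilon_l),\qquad\overline W_k=\sum_{l>k}\pi_{kl}\,W(\varepsilon_l).$$
Then (1) holds, and likewise $\overline W_{k-1}=(1-\frac{\varepsilon_k}4)\overline W_k+\frac{\varepsilon_k}4W(\varepsilon_k)$.

For $l>k$, the inequalities $\varepsilon_l\le\varepsilon_k$ and $\psi\ge0$ give $D_{\varepsilon_k}(u(\varepsilon_l))\le\varepsilon_kW(\varepsilon_l)$. By convexity and lower semicontinuity, $D_{\varepsilon_k}(v^k)\le\varepsilon_k\overline W_k$. Hence
$$\sum_k\big[D_{\varepsilon_k}(v^k)-\varepsilon_kW(\varepsilon_k)\big]\le4\sum_k(\overline W_k-\overline W_{k-1})\le2\|u^*\|^2.\tag{12}$$

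**The primal sequence.** Set $P_0(a,b)=f(a)+g(b)+\iota_{\{0\}}(a-b)$. Then $(t,a,b)\mapsto P_t(a,b)$ is jointly convex and lower semicontinuous for $t\ge0$, since its last term is the closed perspective of $\frac12\|a-b\|^2$. With $t_j=K^{1-j}$, $j\ge0$, the sets
$$\mathcal C_j=\{(t,a,b):t\ge0,\ P_t(a,b)+tW(t_j)\le0\}$$
are closed, convex and decreasing in $j$. They all contain $X_\infty=(0,z,z)$.

Because $\operatorname{dom}g$ is bounded, $P_{t_j}$ has a minimizer, of the form $(\operatorname{prox}_{t_jf}c_j,\,c_j)$. Put $X_j=(t_j,\operatorname{prox}_{t_jf}c_j,\,c_j)\in\mathcal C_j$. These points form a bounded sequence, since $z=\operatorname{prox}_{tf}(z-tu^*)$ gives
$$\|\operatorname{prox}_{t_jf}c_j-z\|\le\varrho+t_j\|u^*\|.$$
So $\mathcal Z_j=\overline{\operatorname{conv}}\{X_i:i\ge j\}$ is a compact subset of $\mathcal C_j$.

Apply Lemma 5 to the points $c_j$ and the projections of the sets $\mathcal Z_j$ onto the last component. We obtain $X_j'\in\mathcal Z_j$ such that the last components of
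$$Y_j:=\delta\big(5^{-n}X_j+(1-5^{-n})X_j'\big)+(1-\delta)X_\infty\in\mathcal C_j$$
have total variation at most $4\delta\varrho$. They also lie within $\delta\varrho$ of $z$. The first component $\tau_j$ of $Y_j$ satisfies
$$2t_{j+1}=\delta5^{-n}t_j\le\tau_j\le t_j.$$
Thus $\tau_0\ge2$, and $\tau_j$ decreases strictly to zero.

For each $k$, take $j$ with $\tau_{j+1}<\varepsilon_k\le\tau_j$. Let $(\varepsilon_k,\tilde a^k,\tilde b^k)$ be the point of the segment $[Y_j,Y_{j+1}]\subseteq\mathcal C_j$ with first component $\varepsilon_k$. These points advance in one direction along the polygonal line through the $Y_j$, which proves (2).

Since $t_{j+2}<\varepsilon_k\le t_j$, we have
$$P_{\varepsilon_k}(\tilde a^k,\tilde b^k)+\varepsilon_kW(\varepsilon_k)\le\varepsilon_k\big(W(\varepsilon_k)-W(t_j)\big)\le t_j\big(W(t_{j+2})-W(t_j)\big).$$
At most $E/t_{j+2}$ indices $k$ satisfy $\varepsilon_k>t_{j+2}$. This is the only use of the $O(1/k)$ rate, and it gives
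$$\sum_k\big[P_{\varepsilon_k}(\tilde a^k,\tilde b^k)+\varepsilon_kW(\varepsilon_k)\big]\le EK^2\sum_j\big(W(t_{j+2})-W(t_j)\big)\le EK^2\|u^*\|^2.$$
Adding (12) proves (3). ∎

**Theorem 7.** *Under Assumption 1, consider a schedule with $\theta_k$ nondecreasing, $\sum_k|\varphi_k-\theta_k|<\infty$ and $\sup_kk(1-\theta_k)<\infty$. Then every orbit converges to a point of $\operatorname{Fix}T$, and its shadow converges to some $\bar z\in S$. If also $\sum_k(1-\theta_k)=\infty$, the limit of the orbit is $\bar z+u^*$.*

*Proof.* Put $\varepsilon_k=1-\theta_k$. If $\sum_k\varepsilon_k<\infty$, Theorem 2 applies. We therefore assume $\sum_k\varepsilon_k=\infty$ and prove convergence to a point of $S+u^*$. In both cases the statement about shadows follows from the continuity of $J_{\mathbb B}$.

**Step 1: equal parameters and bounded domain.** Suppose $\varphi_k=\theta_k$ and $\operatorname{diam}\operatorname{dom}g\le\varrho$. Fix $z\in S$ and $\delta\in(0,1]$, take the sequences of Lemma 6, and put
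$$N_k=\|y^k-\tilde b^k-v^{k-1}\|,\qquad d_k=\tfrac14\|p^k+q^k\|^2+\tfrac{\varepsilon_k}4\|q^k-v^k\|^2.$$
Lemma 4 gives
$$N_{k+1}\le\big(N_k^2-d_k+3\Delta_k\big)^{1/2}+\|\tilde b^{k+1}-\tilde b^k\|.\tag{13}$$
By induction,
$$N_k\le\Big(N_0^2+3\sum_{i<k}\Delta_i\Big)^{1/2}+\sum_{i<k}\|\tilde b^{i+1}-\tilde b^i\|.$$
Now $N_0\le\|y^0-z\|+\delta\varrho+\|u^*\|$ and $\|y^k-z-u^*\|\le N_k+\delta\varrho+2\|u^*\|$. Since $z=J_{\mathbb B}(z+u^*)$, we conclude that
$$\|b^k-z\|\le\|y^k-z-u^*\|\le\|y^0-z\|+6\delta\varrho+C\|u^*\|,\tag{14}$$
where $C=3+\sqrt{3(EK^2+2)}$ does not depend on $\varrho$.

As $(N_k)$ is bounded, squaring (13) shows that $N_{k+1}^2\le N_k^2-d_k+e_k$ with $e_k\ge0$ summable. Hence $(N_k)$ converges and $\sum_kd_k<\infty$. In particular $p^k+q^k\to0$.

Because $\sum_k\varepsilon_k=\infty$ and $v^k\to u^*$, there is a subsequence along which $q^k\to u^*$ and $b^k$ tends to some $\bar z$. Along it, $p^k\to-u^*$ and $a^k=b^k+\varepsilon_kq^k-(p^k+q^k)\to\bar z$. Subdifferentials have closed graphs, so $\bar z\in S$, and $\bar z+u^*$ is a cluster point of the orbit.

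Repeat the construction with $z=\bar z$ and arbitrary $\delta$. The new sequence $(N_k)$ converges, and the subsequence just found shows that its limit is at most $\delta\varrho$. Thus
$$\limsup_k\|y^k-\bar z-u^*\|\le2\delta\varrho.$$
Letting $\delta\downarrow0$ gives $y^k\to\bar z+u^*$.

**Step 2: equal parameters and arbitrary domain.** Fix $z\in S$, and add to $g$ the indicator of the closed ball with centre $z$ and radius $\varrho/2$. The subdifferential is unchanged in the open ball. In particular, $z$ remains a solution and $u^*$ is unchanged.

Apply Step 1 to the modified problem, from the same $y^0$. By (14) with $\delta=1/24$,
$$\sup_k\|b^k-z\|\le\|y^0-z\|+\varrho/4+C\|u^*\|<\varrho/2$$
once $\varrho$ is large. The shadow and its limit then lie in the open ball. So the modified orbit is the original orbit, and its limit belongs to $S+u^*$.

**Step 3: unequal parameters.** Steps 1 and 2 apply to every tail of the schedule $(\theta_k,\theta_k)$. By (4), the tails of a given orbit are uniformly approximated, to any accuracy, by sequences converging in $S+u^*$. The orbit is therefore Cauchy, and its limit belongs to this closed set. ∎

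## 6 Applications to HOST

**Theorem 8 (The convex threshold).** *Consider a schedule such that $\theta_k$ is nondecreasing and $\varphi_k-\theta_k$ does not change sign. The following are equivalent:*

1. *for all $n$ and all $f,g\in\Gamma(\mathbb R^n)$ with $\operatorname{zer}(\partial f+\partial g)\ne\emptyset$, every orbit converges;*
2. *$\sum_k|\varphi_k-\theta_k|<\infty$ and $\sup_kk(1-\theta_k)<\infty$.*

*If (2) fails, there is such a problem with $n\le2$ on which no orbit converges.*

*Proof.* Theorem 7 shows that (2) implies (1). If $\sum_k|\varphi_k-\theta_k|=\infty$, take $f(x)=x$ and $g(x)=-x$ on $\mathbb R$. By (3),
$$y^{k+1}=y^k-\tfrac12(\varphi_k-\theta_k),$$
so every orbit diverges. In the remaining case, Theorem 3 applies. ∎

Algorithm 1 of [9] follows its prescribed schedule while $\|y^{k+1}-y^k\|\le\beta/k^{1+\bar p}$, where $\beta\ge0$ and $\bar p>0$. At the first violation it sets its certificate $\tau$ to $0$, and it never increases the parameters again.

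**Corollary 9.** *Run HOST without its stopping tests. If the prescribed schedule has $\sum_k(2-\varphi_k-\theta_k)=\infty$, there is a solvable maximal monotone problem in dimension at most two on which HOST sets $\tau=0$ for every choice of $y^0$, $\beta$ and $\bar p$. If the schedule satisfies the hypotheses of Theorem 8 and fails its condition (2), the operators can be taken to be convex subdifferentials. DR converges on these problems from every starting point.*

*Proof.* If the test never failed, the iterates would form an orbit of the prescribed schedule with summable steps. This orbit would converge, which is impossible on the examples of Theorems 2 and 8. DR converges by (R2). ∎

**Remark 2.** The basis pursuit experiments in [9] use $1-\varphi_k=1-\theta_k=1/(1+\log(k+1))$. This schedule fails on some planar convex problem, as does $(k+1)^{-\nu}$ for each $\nu\in(0,1)$. The schedule $1/(k+1)$ succeeds on every problem satisfying Assumption 1, but fails on some planar monotone problem. Ramps that reach $(1,1)$ in finitely many steps, as in the main regression experiments of [9], satisfy both thresholds.

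**Remark 3.** Nonsummable schedules have a benefit: by Theorem 7, they select the multiplier of least norm. Summable schedules do not. For $f=g=\iota_{\{0\}}$ on $\mathbb R$ we have $u^*=0$ and $y^{k+1}=\frac12(1+\varphi_k\theta_k)y^k$, so an orbit with $y^0\neq0$ has a nonzero limit when $\sum_k(2-\varphi_k-\theta_k)<\infty$. For $\varphi_k=\theta_k=1-\varepsilon_k$ with $\varepsilon_k\downarrow0$, convergence together with least-norm selection therefore holds on all problems satisfying Assumption 1 exactly when
$$\sum_k\varepsilon_k=\infty\qquad\text{and}\qquad\varepsilon_k=O(1/k).$$
By Theorem 2, no schedule achieves both on all solvable maximal monotone problems.

## 7 Conclusion

Letting the reflection parameters tend to one does not by itself preserve the convergence of DR. For maximal monotone operators, their distance from one must be summable. For finite-dimensional convex problems and equal nondecreasing parameters, the exact requirement is a distance of $O(1/k)$. The additional room comes from the joint convexity of the smoothed objective in the variable and the smoothing parameter.

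Two cases remain open. The weight $5^{-n}$ in Lemma 5 depends on the dimension, and we do not know whether Theorem 7 holds with weak convergence in Hilbert space. Theorem 8 also leaves out schedules for which $\sum_k(\varphi_k-\theta_k)$ converges only conditionally.
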